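\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[a4paper,margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FB}{\mathcal{F}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Fix}{\mathrm{Fix}\,}
\newcommand{\proj}{\textup{proj}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the critical step size of the forward-backward algorithm\\ with Tikhonov regularization terms}
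\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinis and Pinto gave a quantitative analysis of the forward-backward algorithm with Tikhonov regularization terms for step sizes $\gamma\leq2\delta$, where $\delta$ is the cocoercivity constant. We determine how far it can be extended when the regularization parameters in $(0,1]$ and the relaxation parameters in $(0,2]$ are chosen in advance. Some choice converges to a solution of every solvable problem if and only if $\kappa:=\gamma/\delta\leq4$. For $0<\kappa\leq5$, the least worst-case fixed point residual after $n$ steps is, up to absolute constants,
\[
\frac{1}{\max\{n^{2/3},(4-\kappa)n\}}+(\kappa-4)_+^2 .
\]
The lower bound requires no regularity of the parameters and already holds in $\R^3$. At $\gamma=4\delta$ the optimal order $n^{-2/3}$ is attained by a strongly convergent iteration with an explicit rate of metastability.
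\end{abstract}

\section{Introduction}

Let $\A$ be a maximal monotone operator and $\B$ a $\delta$-cocoercive operator on a real Hilbert space. For every step size $\gamma>0$, the zeros of $\A+\B$ are the fixed points of the forward-backward map $T:=J_{\gamma\A}\circ(\Id-\gamma\B)$. In order to approximate them in norm, Bo\c{t}, Csetnek and Meier \cite{BCM} proposed the iteration
\begin{equation}\tag{$\mathsf{T\textup{-}FB}$}\label{TFB}
x_{n+1}=(1-\lambda_n)\beta_nx_n+\lambda_nT(\beta_nx_n),
\end{equation}
in which $(\lambda_n)$ relaxes the map and $(\beta_n)$ provides the Tikhonov regularization. Dinis and Pinto \cite{DP} obtained rates of asymptotic regularity and metastability for it which are uniform in the operators. Both papers assume that $\kappa:=\gamma/\delta$ is at most $2$, and both reduce the problem to the iteration of a nonexpansive map.

The nonexpansive case has since been studied further \cite{CL,CKL,DL}. For suitable parameters, Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL} showed that the residual $\norm{x_n-T(x_n)}$ is $O(1/n)$, an order which is optimal for nonexpansive maps \cite{PR}. It is also known that the relaxation of $T$ with parameter $2-\kappa/2$ is nonexpansive for every $\kappa<4$ (see \cite[Corollary~4.4]{BDP} and also \cite{G,AT}). So these results extend to $\kappa<4$, but with bounds that blow up as $\kappa\to4$. At $\kappa=4$ the reduction is no longer available. The operator $\Id-T$ is still monotone and Lipschitz, so one can fall back on Bruck's iterative regularization \cite{Bruck} for strong convergence, and on recent work on anchored forward steps \cite{Chen,CZ} for a residual $O(n^{-1/2})$.

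In this paper we find the exact order of the residual below, at and above this threshold. We allow all sequences $(\beta_n)\subset(0,1]$ and $(\lambda_n)\subset(0,2]$ which do not depend on the operators or on the starting point. Our main result (Theorem~\ref{t:main}) is that, for $0<\kappa\leq5$, the least worst-case residual after $n$ steps lies between two absolute multiples of
\begin{equation}\label{e:rate}
r_n(\kappa):=\frac{1}{\max\{n^{2/3},(4-\kappa)n\}}+(\kappa-4)_+^2,
\end{equation}
where $t_+:=\max\{t,0\}$. Thus the correct exponent at $\gamma=4\delta$ is $2/3$, and for larger step sizes there is an error floor which no number of iterations removes. At $\gamma=4\delta$ the hypotheses of \cite{BCM,DP} lead to divergence. We prove strong convergence under different ones, the essential one being $\limsup\lambda_n^3/(1-\beta_{n+1})<4$, and we show that this constant cannot be increased. For one choice of parameters of optimal order we also give a rate of metastability.

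The main difficulty is the lower bound. A rotation can make the iteration unstable, but irregular parameters might cancel the effect of any given rotation. We couple the rotation to a scalar coordinate which records the progress of the algorithm, and use the maximum principle to show that cancellation cannot occur for all rotations at once.

Several ingredients come from earlier work. Testing splitting methods on complex multiplications is the idea behind scaled relative graphs (see \cite{HRY}, and \cite{GM} for limiting examples on compositions). The recurrence for the residual is of the kind used in \cite{SS,CKL,Chen}. The metastability argument uses the monotonicity of the norm along the Tikhonov path, as in Kohlenbach's analysis of Browder's theorem \cite{K}.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, and $\CC$ is regarded as the Euclidean plane. A map $\B:H\to H$ is \emph{$\delta$-cocoercive} if $\langle x-x',\B(x)-\B(x')\rangle\geq\delta\norm{\B(x)-\B(x')}^2$ for all $x,x'$. Equivalently, $\Id-2\delta\B$ is nonexpansive. We use three standard facts \cite{BC}. Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator. Every continuous monotone map $H\to H$ is maximal monotone. The resolvent $J_{\gamma\A}:=(\Id+\gamma\A)^{-1}$ of a maximal monotone operator is everywhere defined and firmly nonexpansive.

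\begin{definition}
For $\kappa>0$, let $\FB_\kappa$ be the class of maps $T=J_{\gamma\A}\circ(\Id-\gamma\B)$ on real Hilbert spaces, with $\A$ maximal monotone, $\B$ $\delta$-cocoercive and $\gamma/\delta=\kappa$. For such a map we write
\[
F:=\Id-T,\qquad T_\lambda:=\Id-\lambda F,\qquad \lambda^*:=2-\kappa/2 .
\]
By \emph{parameters} we always mean sequences $(\beta_n)\subset(0,1]$ and $(\lambda_n)\subset(0,2]$.
\end{definition}

The classes $\FB_\kappa$ increase with $\kappa$, and \eqref{TFB} reads $x_{n+1}=T_{\lambda_n}(\beta_nx_n)$. A function $\nu:\N\to\N\setminus\{0\}$ is a \emph{rate of asymptotic regularity} if $\norm{F(x_n)}\leq\frac1{k+1}$ whenever $n\geq\nu(k)$. A \emph{rate of metastability} is a bound, in terms of $k\in\N$ and $f:\N\to\N$, on some $n$ such that $\norm{x_i-x_j}\leq\frac{1}{k+1}$ for all $i,j\in[n,f(n)]$.

The result whose limits we study is the following.

\begin{theorem}[\cite{BCM}, {\cite[Corollary~3.8]{DP}}]\label{t:original}
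Let $\kappa\leq2$ and let $T\in\FB_\kappa$ have a fixed point. Suppose that the parameters satisfy $\lambda_n\leq\lambda^*$, $\beta_n\to1$, $\sum(1-\beta_n)=\infty$ and $\liminf\lambda_n>0$, and that both sequences have bounded variation. Then $x_n\to\proj_{\Fix T}(0)$. There is a rate of metastability depending only on moduli for these hypotheses and on a bound $N\geq\max\{\norm{x_0-p},\norm p\}$ for some $p\in\Fix T$.
\end{theorem}

We first measure how far $T_\lambda$ can be from being nonexpansive.

\begin{lemma}\label{l:lip}
Let $3\leq\kappa\leq5$, $T\in\FB_\kappa$ and $\tau:=1-\lambda^*$. For $0<\lambda\leq\frac12$, the map $T_\lambda$ is Lipschitz with constant
\[
L(\lambda):=1+\frac{\lambda(\lambda-\lambda^*)^2}{2\tau(2-(2+\tau)\lambda)}\leq1+\tfrac43\lambda(\lambda-\lambda^*)^2<2 .
\]
The map $F$ is $5$-Lipschitz. If $\kappa=4$, then $F$ is monotone and $L(\lambda)=1+\lambda^3/(4-6\lambda)$.
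\end{lemma}

\begin{proof}
Note that $\tau\in[\frac12,\frac32]$ and $\Id-\gamma\B=-\tau\Id+(1+\tau)(\Id-2\delta\B)$. For $x\neq x'$, let $u,t,v$ be the vectors $x-x'$, $T(x)-T(x')$ and $F(x)-F(x')$, each divided by $\norm{x-x'}$. Since the resolvent is firmly nonexpansive,
\[
\norm t^2\leq-\tau\langle t,u\rangle+(1+\tau)\norm t .
\]
Hence $\norm t\leq1+2\tau\leq4$ and $\norm v\leq5$. Writing $\norm t=1+s$ and using $t=u-v$, the same inequality becomes
\[
\tau\langle u,v\rangle\geq s^2+\lambda^*s .
\]
For $\kappa=4$ we have $\lambda^*=0$, so $F$ is monotone. In general $\norm v^2=2s+s^2+2\langle u,v\rangle$, and so
\begin{align*}
\norm{u-\lambda v}^2&=1-2\lambda(1-\lambda)\langle u,v\rangle+\lambda^2(2s+s^2)\\
&\leq1+\frac\lambda\tau\Big(2(\lambda-\lambda^*)s-(2-(2+\tau)\lambda)s^2\Big)
\leq1+\frac{\lambda(\lambda-\lambda^*)^2}{\tau(2-(2+\tau)\lambda)} .
\end{align*}
It remains to use $\sqrt{1+a}\leq1+a/2$ and $2\tau(2-(2+\tau)\lambda)\geq\tau(2-\tau)\geq\frac34$.
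\end{proof}

Our examples are built with the next lemma. For $w\in\CC$, let
\[
\varphi_\kappa(w):=\re w+\frac{\kappa-4}{4}|w|^2-\frac\kappa4\big(|1-w|-1\big)^2 .
\]

\begin{lemma}\label{l:examples}
The map $\Id-F$ belongs to $\FB_\kappa$ in each of the following cases.
\begin{enumerate}[$(i)$]
\item $H=\CC$ and $F(y)=w(y-p)$, where $p\in\CC$ and $\varphi_\kappa(w)\geq0$. The same holds for a bounded diagonal operator $F$ on $\ell^2(\CC)$ whose entries satisfy $\varphi_\kappa\geq0$.
\item $H=\R\times\CC$ and $F(\xi,y)=(\sigma(\xi-1),\,wy-h(\xi))$, where $\kappa\leq5$, $0<\sigma\leq\frac12$, $|w|\leq\frac1{10}$, $\varphi_\kappa(w)\geq\sigma$, and $h:\R\to\CC$ is $\frac\sigma2$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find a $\frac1\kappa$-cocoercive $\B$ for which the set
\begin{equation}\label{e:graph}
\{(x-F(x),\,F(x)-\B(x)):x\in H\}
\end{equation}
is monotone. Indeed, any maximal monotone extension $\A$ of this set satisfies $J_\A(x-\B(x))=x-F(x)$.

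Write $1-w=|1-w|e^{\ii\vartheta}$ and let $b:=\frac\kappa2(1-e^{\ii\vartheta})$. Then $\re b=|b|^2/\kappa$, so multiplication by $b$ is $\frac1\kappa$-cocoercive. Moreover,
\[
\langle1-w,w-b\rangle=\re w+\frac{\kappa-4}4|w|^2-\frac\kappa4\Big|w-\frac{2b}\kappa\Big|^2=\varphi_\kappa(w).
\]
Part $(i)$ follows with $\B(y):=by$, applied in each coordinate in the diagonal case.

For Part $(ii)$ take $\B(\xi,y):=(0,by)$. Since $|1-e^{\ii\vartheta}|\leq2|w|$, we have $|b|\leq5|w|$ and $|1-w|+|w-b|\leq2$. Consider two points with difference $(t,u)$, and let $d$ be the difference of the corresponding values of $h$, so that $|d|\leq\sigma|t|/2$. The inner product expressing the monotonicity of \eqref{e:graph} is
\begin{align*}
\sigma(1-\sigma)t^2+\langle(1-w)u+d,(w-b)u-d\rangle
&\geq\sigma(1-\sigma)t^2+\sigma|u|^2-2|u||d|-|d|^2\\
&\geq\sigma\big((1-\tfrac54\sigma)t^2+|u|^2-|u||t|\big)\geq0.\qedhere
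\end{align*}
\end{proof}

Finally, we need a Phragm\'en--Lindel\"of variant of the classical two-constants theorem (see \cite{R} for background). Let $\Omega\subset\CC$ be the closed triangle with vertices $-4\ii$, $4\ii$ and $2$.

\begin{lemma}\label{l:triangle}
There is an absolute constant $c_1>0$ with the following property. Let $\Phi$ be a polynomial and $A,B>0$. If $|\Phi(\ii t)|\leq e^{A-Bt^2}$ for $t\in[-4,4]$, and $|\Phi(\zeta)|\leq e^{A/(\re\zeta)^2}$ for $\zeta\in\Omega$ with $\re\zeta>0$, then $|\Phi(1)|\leq e^{2A-c_1B}$.
\end{lemma}

\begin{proof}
Let $\Psi(\zeta):=-9\re\big((\zeta-4\ii)^{-2}+(\zeta+4\ii)^{-2}\big)$. The angle $\vartheta$ of $\Omega$ at $\pm4\ii$ satisfies $\cos2\vartheta=\frac35$ and $\sin^2\vartheta=\frac15$. Therefore, on $\Omega\setminus\{\pm4\ii\}$,
\[
\Psi(\zeta)\geq\tfrac{27}5\big(|\zeta-4\ii|^{-2}+|\zeta+4\ii|^{-2}\big),
\]
and in particular $\Psi(\zeta)\geq(\re\zeta)^{-2}$ on the two slanted sides. Also $\Psi(1)=\frac{270}{289}<1$.

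Let $\omega$ solve the Dirichlet problem on $\Omega$ with the continuous boundary values $\min\{t^2,16-t^2\}$ at $\ii t$ and $0$ on the slanted sides. Then $c_1:=\omega(1)>0$. We may assume that $\Phi\neq0$. The function $\log|\Phi|-A\Psi+B\omega$ is subharmonic inside $\Omega$, tends to $-\infty$ at $\pm4\ii$, and is at most $A$ on the rest of the boundary. By the maximum principle it is at most $A$ at $\zeta=1$.
\end{proof}

\section{Quantitative results}

In this section $3\leq\kappa\leq5$, $T\in\FB_\kappa$, and $N\in\N\setminus\{0\}$ satisfies $N\geq\max\{\norm{x_0-p},\norm p\}$ for some $p\in\Fix T$. We put
\[
u_n:=\beta_nx_n,\qquad\alpha_n:=1-\beta_{n+1},\qquad\mu_n:=\frac{\alpha_n}{\beta_{n+1}\lambda_n}.
\]
Then $u_{n+1}=S_n(u_n)$, where
\begin{equation}\label{e:S}
S_n:=\beta_{n+1}T_{\lambda_n}=\Id-\beta_{n+1}\lambda_n(F+\mu_n\Id).
\end{equation}
For a constant $\ell\geq2$ we consider the condition
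\begin{equation}\tag{$Q$}\label{Q}
\forall n\in\N\ \Big(\lambda_n\leq\tfrac12\ \land\ \beta_{n+1}L(\lambda_n)\leq1-\frac{\alpha_n}\ell\Big).
\end{equation}
It says that the regularization outweighs the expansion of $T_{\lambda_n}$, and it makes $S_n$ Lipschitz with constant $1-\alpha_n/\ell$.

\begin{example}\label{ex}
Let $\beta_0\in(0,1]$ be arbitrary and
\[
\lambda_n:=\max\{(n+8)^{-1/3},\lambda^*\},\quad e_n:=\frac6{(n+8)\lambda_n},\quad\mu_n:=e_n+2(\kappa-4)_+^2,\quad\beta_{n+1}:=\frac1{1+\lambda_n\mu_n}.
\]
Then \eqref{Q} holds with $\ell=2$. Indeed, either $\lambda_n=\lambda^*$, or else $\lambda_n^2=e_n/6$ and $0<\lambda_n-\lambda^*\leq\lambda_n+\frac12(\kappa-4)_+$. In both cases
\[
\tfrac43(\lambda_n-\lambda^*)^2\leq\tfrac49e_n+\tfrac23(\kappa-4)_+^2\leq\tfrac12\mu_n,
\]
so $\beta_{n+1}L(\lambda_n)\leq\beta_{n+1}(1+\lambda_n\mu_n/2)=1-\alpha_n/2$. For $\kappa=4$ these parameters are
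\begin{equation}\label{e:critical}
\lambda_n=(n+8)^{-1/3},\qquad\beta_{n+1}=1-\frac6{n+14},\qquad\mu_n=6(n+8)^{-2/3}.
\end{equation}
\end{example}

\begin{lemma}\label{l:basic}
Assume \eqref{Q} and let $\rho_n:=\norm{F(u_n)+\mu_nu_n}$. Then, for all $n\in\N$,
\begin{enumerate}[$(i)$]
\item $\norm{u_n-p}\leq\ell N$, and hence $\norm{u_n}\leq(\ell+1)N$;
\item $\rho_{n+1}\leq(1-\alpha_n/\ell)\rho_n+(\ell+1)N|\mu_{n+1}-\mu_n|$;
\item $\norm{F(u_n)}\leq\rho_n+(\ell+1)N\mu_n$ and $\norm{F(x_{n+1})}\leq2\norm{F(u_n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{u_0-p}\leq N$ and $S_n(p)=p-\alpha_np$. Thus $\norm{u_{n+1}-p}\leq(1-\alpha_n/\ell)\norm{u_n-p}+\alpha_nN$, and Part $(i)$ follows by induction. Next,
\[
\norm{u_{n+1}-S_n(u_{n+1})}\leq(1-\alpha_n/\ell)\norm{u_n-S_n(u_n)}.
\]
By \eqref{e:S} this means that $\norm{F(u_{n+1})+\mu_nu_{n+1}}\leq(1-\alpha_n/\ell)\rho_n$, which gives Part $(ii)$. The first inequality in Part $(iii)$ follows from Part $(i)$. The second follows from $\lambda_nF(x_{n+1})=T_{\lambda_n}(u_n)-T_{\lambda_n}(x_{n+1})$, $u_n-x_{n+1}=\lambda_nF(u_n)$ and $L(\lambda_n)<2$.
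\end{proof}

The next lemma is the upper bound in our main result.

\begin{lemma}\label{l:upper}
For the parameters of Example~\ref{ex} we have $\norm{F(u_n)}\leq11N\mu_n$ for all $n\in\N$, and
\[
\norm{x_n-T(x_n)}\leq22N\mu_{n-1}\leq264N\,r_n(\kappa)\qquad(n\geq1).
\]
\end{lemma}

\begin{proof}
We show by induction that $\rho_n\leq8Ne_n$. Since $e_0=\frac32$, $\mu_0\leq\frac72$ and $\norm{u_0-p}\leq N$, we have $\rho_0\leq5N+7N=8Ne_0$. Observe that $\alpha_n\geq6/(n+14)$ and $0\leq e_n-e_{n+1}\leq e_n/(n+9)$. By Lemma~\ref{l:basic}$(ii)$,
\[
\rho_{n+1}\leq8Ne_n\Big(1-\frac3{n+14}\Big)+3N(e_n-e_{n+1})\leq8Ne_{n+1}+Ne_n\Big(\frac{11}{n+9}-\frac{24}{n+14}\Big)\leq8Ne_{n+1}.
\]
We conclude with Lemma~\ref{l:basic}$(iii)$ and $\mu_{n-1}\leq12r_n(\kappa)$.
\end{proof}

For the rest of the section $\kappa=4$. Then $F$ is maximal monotone, so $F+\varepsilon\Id$ has a unique zero $z_\varepsilon$ for each $\varepsilon>0$. Let $0\leq\varepsilon'<\varepsilon$, let $z:=z_\varepsilon$, and let $z'$ be any zero of $F+\varepsilon'\Id$. Monotonicity gives $(\varepsilon-\varepsilon')\langle z,z'-z\rangle\geq\varepsilon'\norm{z'-z}^2$. Hence both terms on the right of
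\begin{equation}\label{e:Delta}
\Delta:=\norm{z'}^2-\norm z^2=\norm{z'-z}^2+2\langle z,z'-z\rangle
\end{equation}
are nonnegative. In particular $\norm{z_\varepsilon}$ is nondecreasing as $\varepsilon\downarrow0$, and is bounded by the norm of every fixed point. By \eqref{e:Delta}, $z_\varepsilon$ therefore converges, and its limit is $z_0:=\proj_{\Fix T}(0)$.

\begin{lemma}\label{l:track}
Assume \eqref{Q} and let $M:=(\ell+2)N$. Let $0\leq\varepsilon'<\varepsilon$, $z:=z_\varepsilon$, $z':=z_{\varepsilon'}$, and let $\Delta$ be as in \eqref{e:Delta}. Let $m\leq i$ and $\eta\geq0$ be such that $\mu_j\geq\varepsilon'$ and $\norm{F(u_{j+1})}\leq\varepsilon\eta$ for $m\leq j<i$. Then
\[
\norm{u_i-z'}^2\leq M^2\prod_{j=m}^{i-1}\Big(1-\frac{\alpha_j}\ell\Big)+2\ell E,\qquad\text{where }E:=(\ell+1)\Delta+2M\eta.
\]
\end{lemma}

\begin{proof}
Every $u_j$ lies within distance $M$ of both $z$ and $z'$. Put $s_j:=\norm{u_j-z'}^2$ and let $m\leq j<i$. Since $\langle F(u_{j+1})+\varepsilon z,u_{j+1}-z\rangle\geq0$, we have $\langle z,z-u_{j+1}\rangle\leq M\eta$. Using \eqref{e:Delta},
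\begin{align*}
2\langle z',z'-u_{j+1}\rangle&=2\langle z'-z,z'-u_{j+1}\rangle+2\langle z,z'-z\rangle+2\langle z,z-u_{j+1}\rangle\\
&\leq2\sqrt{\Delta s_{j+1}}+\Delta+2M\eta\leq s_{j+1}/\ell+E .
\end{align*}
By \eqref{e:S}, $S_j(z')=z'-a_jz'$ with $a_j:=\beta_{j+1}\lambda_j(\mu_j-\varepsilon')\in[0,\alpha_j]$. Hence
\[
s_{j+1}\leq\norm{S_j(u_j)-S_j(z')}^2+2a_j\langle z',z'-u_{j+1}\rangle\leq(1-\alpha_j/\ell)^2s_j+\alpha_j(s_{j+1}/\ell+E).
\]
As $1-\alpha_j/\ell\geq\frac12$, we get $s_{j+1}\leq(1-\alpha_j/\ell)s_j+2\alpha_jE$, and the result follows by induction.
\end{proof}

We can now give the counterpart of Theorem~\ref{t:original} at the critical step size.

\begin{theorem}\label{t:conv}
Let $T\in\FB_4$ have a fixed point. Suppose that $\alpha_n>0$ for all $n$ and
\[
(i)\ \sum\alpha_n=\infty,\qquad(ii)\ \mu_n\to0,\qquad(iii)\ \sum|\mu_{n+1}-\mu_n|<\infty,\qquad(iv)\ \limsup\frac{\lambda_n^3}{\alpha_n}<4 .
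\]
Then $(x_n)$ converges strongly to $\proj_{\Fix T}(0)$.

The parameters \eqref{e:critical} satisfy these conditions. For them, $\norm{x_n-T(x_n)}\leq132N(n+7)^{-2/3}$ for $n\geq1$, and for all $k\in\N$ and $f:\N\to\N$
\[
\exists n\leq g^{(K^2)}(0)\ \forall i,j\in[n,f(n)]\ \Big(\norm{x_i-x_j}\leq\frac1{k+1}\Big),
\]
where $K:=40N(k+1)$, $g(m):=\max\{K^5(m+8),f(K^5(m+8))\}$, and $g^{(r)}$ is the $r$-th iterate of $g$.
\end{theorem}

\begin{proof}
By $(ii)$ we have $\alpha_n\to0$, and then $\lambda_n\to0$ by $(iv)$. For large $n$, Lemma~\ref{l:lip} gives $\beta_{n+1}L(\lambda_n)\leq1-\alpha_n+\lambda_n^3/(4-6\lambda_n)$. So, after restarting the iteration at a later index and enlarging $N$, we may assume that \eqref{Q} holds for some $\ell$.

By Lemma~\ref{l:basic}$(ii)$ and $(i)$, $\limsup\rho_n\leq(\ell+1)N\sum_{j\geq m}|\mu_{j+1}-\mu_j|$ for every $m$. Thus $\rho_n\to0$ and $F(u_n)\to0$. Lemma~\ref{l:track} with $\varepsilon'=0$ now yields
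\[
\limsup\norm{u_n-z_0}^2\leq2\ell(\ell+1)\big(\norm{z_0}^2-\norm{z_\varepsilon}^2\big)
\]
for every $\varepsilon>0$. Letting $\varepsilon\to0$ we obtain $u_n\to z_0$, and so $x_n=u_n/\beta_n\to z_0$.

For the parameters \eqref{e:critical}, conditions $(i)$--$(iv)$ are immediate and the residual bound is Lemma~\ref{l:upper}. The numbers $n_r:=g^{(r)}(0)$ increase strictly. Since $0\leq\norm{z_\varepsilon}^2\leq N^2$, there is $r<K^2$ for which $\varepsilon:=\mu_{n_r}$ and $\varepsilon':=\mu_{n_{r+1}}$ give $\Delta\leq N^2/K^2$. Put
\[
m:=K^3(n_r+8)-8,\qquad n:=K^5(n_r+8).
\]
Both $n$ and $f(n)$ are at most $n_{r+1}\leq g^{(K^2)}(0)$. Let $i\in[n,f(n)]$. For $m\leq j<i$ we have $\mu_j\geq\varepsilon'$ and $\norm{F(u_{j+1})}\leq11N\mu_m=11N\varepsilon/K^2$. Also $1-\alpha_j/2=\frac{j+11}{j+14}\leq\frac{j+8}{j+9}$, so the product in Lemma~\ref{l:track} is at most $\frac{m+8}{i+8}\leq K^{-2}$. With $\ell=2$ and $M=4N$, that lemma gives
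\[
\norm{u_i-z_{\varepsilon'}}^2\leq(16+12+352)N^2/K^2\leq(19.5\,N/K)^2.
\]
Finally, $\norm{x_i-u_i}=\frac6{i+7}\norm{u_i}\leq\frac N{2K}$. Hence $\norm{x_i-z_{\varepsilon'}}\leq20N/K=\frac1{2(k+1)}$, and the triangle inequality finishes the proof.
\end{proof}

\section{Lower bounds}

We begin by showing that, at $\kappa=4$, the hypotheses of Theorem~\ref{t:original} had to be changed and the constant in Theorem~\ref{t:conv}$(iv)$ cannot be increased.

\begin{proposition}\label{p:four}
\begin{enumerate}[$(a)$]
\item If $\beta_n\to1$ and $\liminf\lambda_n>0$, then there is a linear $T\in\FB_4$ on $\R^2$ such that $\norm{x_n}\to\infty$ for every $x_0\neq0$.
\item For every $D>4$ there are parameters satisfying $(i)$--$(iii)$ of Theorem~\ref{t:conv} and $\lambda_n^3/\alpha_n=D$, a linear $T\in\FB_4$ on $\ell^2$, and a starting point for which $(x_n)$ is unbounded.
\end{enumerate}
\end{proposition}

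\begin{proof}
For $s\in(0,1]$ let $w_s:=1-(1+s)e^{\ii\vartheta}$, where $\cos\vartheta=1-s$. Then $\re w_s=s^2$ and $|1-w_s|=1+s$. Hence $\varphi_4(w_s)=0$ and
\begin{equation}\label{e:ws}
|1-\lambda w_s|^2=1+2\lambda s(\lambda-s)+3\lambda^2s^2 .
\end{equation}
For Part $(a)$ take $s:=\frac12\inf\lambda_n>0$ and $F(y):=w_sy$, which is allowed by Lemma~\ref{l:examples}$(i)$. Then $|x_{n+1}|\geq\beta_n\sqrt{1+4s^3}\,|x_n|$.

For Part $(b)$ let $0<a<\frac13$, $\lambda_n:=(n+1)^{-a}$, $\alpha_n:=\lambda_n^3/D$ and $\beta_0:=1$. Then $\sum\alpha_n=\infty$, and $\mu_n=\lambda_n^2/(D-\lambda_n^3)$ decreases to $0$. Let $F$ be diagonal with entries $w_{s(n)}$, where $s(n):=\frac12n^{-a}$ for $n\geq1$. Since $s(n)\leq\lambda_j/2$ for $j<n$, \eqref{e:ws} gives
\begin{align*}
\log\prod_{j<n}\beta_{j+1}|1-\lambda_jw_{s(n)}|&=\sum_{j<n}\Big(\lambda_j^2s(n)-\lambda_js(n)^2-\frac{\lambda_j^3}D+O(\lambda_j^4)\Big)\\
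&=n^{1-3a}\Big(\frac1{2(1-2a)}-\frac1{4(1-a)}-\frac1{D(1-3a)}+o(1)\Big).
\end{align*}
The constant in the bracket tends to $\frac14-\frac1D>0$ as $a\to0$. So, for small $a$, the linear maps $x_0\mapsto\beta_nx_n$ have unbounded norms. The uniform boundedness principle provides the starting point.
\end{proof}

Beyond the critical step size, no choice of parameters works.

\begin{proposition}\label{p:beyond}
Let $\kappa>4$. For any parameters there are an affine $T\in\FB_\kappa$ on $\R^2$ with a unique fixed point, and a starting point, such that $(x_n)$ does not converge to that fixed point.
\end{proposition}

\begin{proof}
We have $\varphi_\kappa(\ii t)=\frac{\kappa-4}4t^2+O(t^4)>0$ for small $t>0$. By continuity there is $w$ with $\varepsilon:=-\re w>0$ and $\varphi_\kappa(w)\geq0$. Also $\varphi_\kappa(\frac14)=\frac3{16}$. Let $(\xi_n)$ be the iteration for $F(y)=\frac14(y-1)$ started at $0$, and $(y_n)$ the iteration for $F(y)=wy$ started at $1$. Both maps are covered by Lemma~\ref{l:examples}$(i)$.

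Suppose that $\xi_n\to1$. With $\eta_n:=\beta_n\xi_n\in[0,1]$ we have $\xi_{n+1}=\eta_n+\frac14\lambda_n(1-\eta_n)$, so $1-\eta_n\leq2(1-\xi_{n+1})\to0$. Hence, for large $n$,
\[
\xi_{n+1}\leq(1+\varepsilon\lambda_n)\eta_n\leq\beta_n|1-\lambda_nw|\,\xi_n .
\]
Since $|y_{n+1}|=\beta_n|1-\lambda_nw||y_n|$, the positive sequence $|y_n|/\xi_n$ is eventually nondecreasing. Thus $y_n\not\to0$.
\end{proof}

The next lemma contains the main construction.

\begin{lemma}\label{l:key}
There is an absolute constant $C_0\geq1$ with the following property. Let $3\leq\kappa\leq5$, $n\geq1$, and
\[
0<\theta\leq10^{-4},\qquad\theta^4\leq\sigma\leq\theta^2,\qquad(4-\kappa)\theta^2\leq\sigma .
\]
Suppose that some parameters give $\norm{F(x_n)}\leq\sigma/4$ for $x_0=0$ and every $T\in\FB_\kappa$ on $\R^3$ with a fixed point of norm $1$. Then
\[
Y:=\frac{\theta^2}{\sigma^2n}+\frac{(\kappa-4)_+\theta^2}\sigma\leq C_0 .
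\]
\end{lemma}

\begin{proof}
All constants implicit in $O(\cdot)$ are absolute.

\emph{Step 1: the test problems.} Let $\chi:=\frac14(\kappa-4)_+\in[0,\frac14]$. For $\zeta=s+\ii t\in\Omega$, put
\[
w=w(\zeta):=6000\sigma+\theta\zeta+\chi\theta^2\zeta^2,\qquad q:=6000\sigma+\theta s\in(0,\tfrac1{20}].
\]
Then
\begin{equation}\label{e:w}
|w|\leq5\theta,\qquad|\im w|\geq\theta|t|,\qquad\re w\geq q-\chi\theta^2t^2,\qquad|\re w-q|\leq4\theta^2 .
\end{equation}
Considering the cases $\kappa\geq4$ and $\kappa<4$ separately, we get $\frac{\kappa-4}4|w|^2\geq\chi\theta^2t^2-7\sigma$. Also $\big||1-w|-1\big|\leq|w|^2+2|\re w|\leq33\theta^2+2q$. Since $\theta^4\leq\sigma$,
\[
\varphi_\kappa(w)\geq q-7\sigma-\tfrac54(33\theta^2+2q)^2\geq q-10q^2-2730\sigma\geq\tfrac12q-2730\sigma\geq\sigma .
\]
So Lemma~\ref{l:examples}$(ii)$ applies to every $w\in w(\Omega)$ and every $\frac\sigma2$-Lipschitz $h$. We only use functions $h$ which vanish on $[\frac12,\infty)$, so that $(1,0)$ is a fixed point.

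Write $x_j=(\xi_j,y_j)$ and $\eta_j:=\beta_j\xi_j$. Then $\xi_0=0$, $y_0=0$ and
\begin{equation}\label{e:system}
\xi_{j+1}=\eta_j+\sigma\lambda_j(1-\eta_j),\qquad y_{j+1}=\beta_j(1-\lambda_jw)y_j+\lambda_jh(\eta_j).
\end{equation}
The numbers $\xi_j,\eta_j\in[0,1]$ do not depend on $w$ or $h$, and
\begin{equation}\label{e:speed}
\eta_{j+1}\leq\xi_{j+1}\leq\eta_j+\sigma\lambda_j .
\end{equation}
The hypothesis gives $\xi_n\geq\frac34$. Hence $h(\xi_n)=0$, and the hypothesis also gives $|wy_n|\leq\sigma/4$.

\emph{Step 2: the first coordinate.} For $a\in[\frac14,\frac12]$, let $j(a)$ be the largest $j<n$ with $\eta_j\leq a$, and let
\[
\Lambda(a):=\sigma\sum_{j(a)<j<n}\lambda_j .
\]
The function $\Lambda$ is bounded and nonincreasing. By \eqref{e:speed}, $\frac34\leq\frac12+2\sigma+\Lambda(a)$. So $\Lambda(a)\geq\frac18$, and in particular $j(a)<n-1$. For $j(a)<j<n$ we have $\eta_j>\frac14$, and therefore $\xi_{j+1}\leq\beta_j\xi_je^{4\sigma\lambda_j}$. As $\xi_{j(a)+1}\leq\frac34\leq\xi_n$, it follows that
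\begin{equation}\label{e:betas}
\prod_{j(a)<j<n}\beta_j\geq e^{-4\Lambda(a)} .
\end{equation}
Let $a_r:=\frac14+2^{-r-2}$ for $r\in\N$. Since $\Lambda$ is bounded, there is a least $r$ with $\Lambda(a_{r+1})\leq2\Lambda(a_r)$. Put $X:=\Lambda(a_r)\geq2^r/8$, and let $I$ be the upper half of $[a_{r+1},a_r]$. Then
\begin{equation}\label{e:doubling}
X\geq\frac18,\qquad\frac1{128X}\leq|I|\leq1,\qquad X\leq\Lambda(a)\leq2X\quad\text{for }a\in[a_{r+1},a_r].
\end{equation}

\emph{Step 3: the second coordinate.} Define the polynomials
\[
P_{k,l}(w):=\prod_{k<j\leq l}\beta_j(1-\lambda_jw),\qquad Q_a(w):=w\sum_{k<n,\ \eta_k\leq a}\lambda_kP_{k,j(a)}(w),\qquad\Phi(\zeta):=\int_IQ_a(w(\zeta))\,da .
\]
Here $Q_a$ is a step function of $a$, so $\Phi$ is indeed a polynomial. Given a measurable $\psi:I\to\CC$ with $|\psi|\leq1$, take
\[
h(\xi):=\frac\sigma2\int_{I\cap[\xi,\infty)}\psi(a)\,da .
\]
Solving \eqref{e:system}, we find
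\[
wy_n=w\sum_{k<n}\lambda_kh(\eta_k)P_{k,n-1}(w)=\frac\sigma2\int_I\psi(a)\,Q_a(w)P_{j(a),n-1}(w)\,da .
\]
For each $w\in w(\Omega)$ we may choose $\psi$ of modulus $1$ so that the integrand is nonnegative. By Step~1, $\int_I|Q_a(w)||P_{j(a),n-1}(w)|\,da\leq\frac12$. Thus
\begin{equation}\label{e:Phi}
|\Phi(\zeta)|\leq\max_{a\in I}|P_{j(a),n-1}(w(\zeta))|^{-1}\qquad(\zeta\in\Omega).
\end{equation}

\emph{Step 4: upper bounds for $\Phi$.} The power series of the logarithm shows that
\[
\log|1-v|\geq-\re v-(\re v)^2+\tfrac14(\im v)^2\qquad(|v|\leq\tfrac13).
\]
For $a\in I$, the Cauchy--Schwarz inequality and $\lambda_j\leq2$ give
\[
\frac{X}{8\sigma^2n}\leq\frac{X^2}{\sigma^2n}\leq\sum_{j(a)<j<n}\lambda_j^2\leq\frac{4X}\sigma .
\]
Together with \eqref{e:betas} and \eqref{e:doubling}, these yield
\begin{equation}\label{e:logP}
\log|P_{j(a),n-1}(w)|\geq-8X-\frac{\Lambda(a)}\sigma\re w-\frac{4X}\sigma(\re w)^2+\frac{X}{32\sigma^2n}(\im w)^2 .
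\end{equation}
If $\zeta=\ii t$, then $\re w=6000\sigma-\chi\theta^2t^2$, $(\re w)^2=O(\theta^4)=O(\sigma)$ and $\im w=\theta t$. So \eqref{e:Phi} and \eqref{e:logP} give
\begin{equation}\label{e:base}
\log|\Phi(\ii t)|\leq O(X)-\tfrac1{32}XYt^2\qquad(-4\leq t\leq4).
\end{equation}
We claim that also
\begin{equation}\label{e:inside}
\log|\Phi(\zeta)|\leq O(X/s^2)\qquad(\zeta=s+\ii t\in\Omega,\ s>0).
\end{equation}
If $s\leq100\theta$, then $|\re w|=O(\theta^2)$ by \eqref{e:w}. Since $\sigma\geq\theta^4$, \eqref{e:Phi} and \eqref{e:logP} give $\log|\Phi(\zeta)|\leq O(X/\theta^2)$, which implies the claim.

If $s>100\theta$, then $\re w\geq\theta s/2\geq2|w|^2$ by \eqref{e:w}. Hence $|1-\lambda_jw|\leq1-\frac12\lambda_j\re w$ for all $j$. By telescoping, $\sum_{k\leq l}\lambda_k|P_{k,l}(w)|\leq2/\re w$ for every $l$. Thus $|\Phi(\zeta)|\leq2|w|/\re w\leq20/s$. This implies the claim, because $s\leq2$ and $X\geq\frac18$.

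\emph{Step 5: a lower bound for $\Phi(1)$.} Now $w=w(1)\in[\theta,2\theta]$ is real, so each factor $\beta_j(1-\lambda_jw)$ lies in $(0,1]$ and each term of $Q_a(w)$ is positive. Let $d:=\sigma|I|/\theta\leq|I|$ and $a\in I$, so that $a-d\in[a_{r+1},a_r]$. Put $k_0:=j(a-d)$, and let $k_1\leq j(a)+1$ be the first index after $k_0$ with $\eta_{k_1}>a$.

All indices $k_0\leq k<k_1$ occur in the sum defining $Q_a$. By \eqref{e:speed}, the corresponding $\lambda_k$ add up to at least $d/\sigma$. For these indices, \eqref{e:betas} and $1-\lambda_jw\geq e^{-4\theta\lambda_j}$ give
\[
P_{k,j(a)}(w)\geq P_{k_0,j(a)}(w)\geq\exp\Big(-8X-\frac{4\theta}\sigma\big(\Lambda(a-d)-\Lambda(a)\big)\Big).
\]
Since $wd/\sigma\geq|I|$, the value $Q_a(w)$ is at least $|I|$ times this exponential. The integral $\int_I(\Lambda(a-d)-\Lambda(a))\,da$ is a difference of two integrals of $\Lambda$ over intervals of length $d$. By \eqref{e:doubling} it is at most $dX=\sigma|I|X/\theta$. Jensen's inequality now gives $\Phi(1)\geq|I|^2e^{-12X}$, and so
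\begin{equation}\label{e:one}
\log\Phi(1)\geq-12X-2\log(128X)\geq-268X .
\end{equation}

By \eqref{e:base}, \eqref{e:inside} and Lemma~\ref{l:triangle}, we have $\log\Phi(1)\leq O(X)-c_1XY/32$. Comparing with \eqref{e:one} and dividing by $X$, we obtain $Y=O(1)$.
\end{proof}

For $n\geq1$, let $R_n(\kappa)$ be the infimum, over all parameters, of
\[
\sup\big\{\norm{x_n-T(x_n)}:\ T\in\FB_\kappa,\ \max\{\norm{x_0-p},\norm p\}\leq1\text{ for some }p\in\Fix T\big\}.
\]
In particular, the parameters may depend on both $\kappa$ and $n$. Recall the quantity $r_n(\kappa)$ from \eqref{e:rate}.

\begin{theorem}\label{t:main}
There are absolute constants $c,C>0$ such that, for all $n\geq1$ and $0<\kappa\leq5$,
\[
c\,r_n(\kappa)\leq R_n(\kappa)\leq C\,r_n(\kappa).
\]
The upper bound is achieved by parameters which do not depend on $n$. The lower bound remains true if the supremum is restricted to $H=\R^3$ and $x_0=0$.
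\end{theorem}

\begin{proof}
For $\kappa\geq3$ the upper bound is Lemma~\ref{l:upper}. For $\kappa<3$ it follows from $\FB_\kappa\subseteq\FB_3$ and $r_n(3)\leq4r_n(\kappa)$.

Let $R\leq R_n(\kappa)$ be the infimum obtained with the restricted supremum. Suppose first that $\kappa<3$. Take $\sigma:=\frac1{4n}$ and $F(\xi,y):=(\sigma(\xi-1),0)$, for which \eqref{e:graph} is monotone with $\B=0$. As in \eqref{e:speed}, $\xi_n\leq2n\sigma=\frac12$ for all parameters. So $R\geq\frac1{8n}\geq r_n(\kappa)/8$.

Now let $\kappa\geq3$. Since $r_n(\kappa)\leq2$, we may assume that $4R<10^{-16}$. For any $\sigma\in(4R,10^{-16}]$, the hypotheses of Lemma~\ref{l:key} hold with
\[
\theta^2:=\frac\sigma{\max\{\sqrt\sigma,4-\kappa\}} .
\]
The lemma gives
\[
\sigma n\max\{\sqrt\sigma,4-\kappa\}\geq1/C_0\qquad\text{and}\qquad(\kappa-4)_+\leq C_0\sqrt\sigma .
\]
By the first inequality, $C_0\sigma\geq1/\max\{n^{2/3},(4-\kappa)n\}$. By the second, $C_0^2\sigma\geq(\kappa-4)_+^2$. Hence $r_n(\kappa)\leq2C_0^2\sigma$, and we let $\sigma\downarrow4R$.
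\end{proof}

\begin{corollary}
Let $\kappa>0$.
\begin{enumerate}[$(i)$]
\item There are parameters for which \eqref{TFB} converges to a fixed point, for every $T\in\FB_\kappa$ with $\Fix T\neq\emptyset$ and every starting point, if and only if $\kappa\leq4$.
\item Let $\kappa\leq4$. For any parameters, a rate of asymptotic regularity $\nu$ which is valid throughout $\FB_\kappa$ for $N=1$ satisfies
\[
\nu(k)\geq c'\min\Big\{(k+1)^{3/2},\frac{k+1}{4-\kappa}\Big\}\qquad(k\in\N),
\]
where $c'>0$ is absolute and the second term is omitted if $\kappa=4$. Some parameters attain this order.
\end{enumerate}
\end{corollary}

\begin{proof}
Part $(i)$ follows from Theorem~\ref{t:conv}, the inclusion $\FB_\kappa\subseteq\FB_4$ for $\kappa\leq4$, and Proposition~\ref{p:beyond}. For Part $(ii)$, Theorem~\ref{t:main} with $n=\nu(k)$ gives $\max\{n^{2/3},(4-\kappa)n\}\geq c(k+1)$. The upper bound in the same theorem shows that the order is attained.
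\end{proof}

\begin{remark}
The lower bounds concern the scheme \eqref{TFB} with parameters fixed in advance. They say nothing about parameters chosen adaptively or about other algorithms. For instance, at $\kappa=4$ the extra anchored gradient method \cite{YR}, applied to the monotone Lipschitz operator $F$, has residual $O(1/n)$. Our examples also rely on rotations, so they do not settle the case in which $\A$ and $\B$ are subdifferentials of convex functions.
\end{remark}

\end{document}
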